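# A Short Proof of Payment Equivalence for LLM Fine-tuning with Multiple Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When one large language model (LLM) is fine-tuned for several groups, payments can make it optimal for each group to disclose its reward model and its size. The main theorem of Sun et al. [1] states that these payments are unique up to a term independent of the group's report, provided that the training rule is continuous and that some reward model makes the reported size irrelevant. This paper gives a proof of a few lines that needs neither hypothesis. First, we add two incentive constraints so that the fine-tuned models cancel, and iterate the resulting inequality. The argument uses no calculus, no shortest paths, and no external theorem. Second, we deduce that the affine maximizer payment is the least non-negative truthful payment for every SW-Max rule. Third, we give short proofs of the results of [1] on the necessity of payments.

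## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) adapts an LLM to preferences encoded by a reward model. Because fine-tuning is expensive, several groups may share one model, trained on the reward models and group sizes that they report. A group can then try to pull the model toward its own taste by misreporting. Sun et al. [1] formalized this situation as the *RLHF Game*. They showed that a VCG-type payment restores truthfulness for regularized welfare maximization, which they call SW-Max training.

A natural question is whether the provider could have charged anything else. The main theorem of [1] answers it through *payment equivalence*: under two hypotheses on the training rule, all truthful payment rules agree up to a term that the paying group cannot influence. The hypotheses are there because group sizes are integers, so the type space is disconnected. The proof joins two types by a finely subdivided path. One hypothesis lets the path jump between sizes, and the other controls the error at each step.

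We instead *dilute* a group's reward model, mixing it with a constant so that all its preferences shrink by a factor $s<1$. For any two truthful payment rules $p$ and $p'$, the quantity $sp-p'$ cannot decrease under dilution. Repeated dilution makes the group almost indifferent, and such a group pays almost the lowest available price. *These two observations are the whole proof.* Our contributions are as follows.

1. *We prove payment equivalence for every implementable training rule (Theorem 4.2).* This contains Theorem 4.9, Proposition 4.6, and Corollary 4.10 of [1]. The complete proof is in Appendix B.
2. *We determine all truthful payments for all SW-Max rules (Corollary 4.4).* This removes the continuity hypothesis from Theorem 4.11 of [1].
3. *We shorten the proofs that payments are necessary (Theorems 4.5 and 4.6).* The first of these runs dilution backwards.

**Related Work.** Incentives in preference aggregation for LLMs are also studied by Park et al. [2], Soumalias et al. [3], and Kleine Buening et al. [4]. Our model and the statements that we reprove come from [1].

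Payment equivalence is a classical subject [5–10], and the idea of following a ray toward the indifferent type is not ours. It is used by Krishna [11] and by Apt and Heering [12], and Dobzinski and Ron [13] prove uniqueness of payments on scalable domains. Once one notices that the types of the RLHF Game are star-shaped modulo constants, Theorem 4.2 can also be deduced from the classical theory. Our contribution is this observation together with a direct proof that bypasses that theory. Appendix A compares the proofs.

Discounting prices by a factor close to one is also a known device, usually attributed to Nisan. It is used to make revenue robust to errors in the types [14, 15]. We are not aware of its earlier use for proving uniqueness of payments.

**Paper Organization.** Sections 2 and 3 recall the model. Section 4 states the results with the intuition behind them, and Section 5 concludes. The proofs are in Appendices B–D.

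## 2 Preliminaries

**Large Language Models.** Fix a prompt, and let $T^*$ be the finite set of responses, with $|T^*|\ge2$. A parameter $\theta\in\Theta$ determines a distribution $\mathrm{LLM}_\theta$ on $T^*$, and every distribution arises in this way.

**Reward Modeling.** A reward model is a function $r:T^*\to\mathbb R_{\ge0}$. The domain $\mathcal R$ consists either of all $r$ with $\sum_x r(x)=1$ (*summation normalization*) or of all $r$ with $\max_x r(x)=1$ (*maximum normalization*). In both cases $\mathcal R$ contains the indicator $e_x$ of each response $x$. It also contains one constant function $r^*$, equal to $1/|T^*|$ or to $1$, respectively.

## 3 Formulation of the RLHF Game

There are $n$ groups and an initial model $\theta_{\rm init}$ whose distribution has full support. Group $i$ has a private *type* $t_i=(r_i,w_i)\in\mathcal R\times\mathcal W$. Here $\mathcal W\subseteq\{1,\dots,\bar w\}$ is the set of possible sizes.

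**Definition 3.1.** A group of type $(r,w)$ values the model $\theta$ at $w\,v(\theta;r)$, where
$$v(\theta;r)=\sum_{x\in T^*}\mathrm{LLM}_\theta(x)\,r(x).$$

A mechanism consists of a *training rule* $\psi$ and a *payment rule* $p$. They map the reported types and $\theta_{\rm init}$ to a model and to a vector of $n$ payments, respectively. A group's utility is its value minus its payment.

All our arguments concern one group at a time. *We fix a group $i$, the other groups' reports, and $\theta_{\rm init}$.* We then write $\psi(t)$ and $p(t)$ for the model and for group $i$'s payment when it reports $t$.

**Definition 3.2.** The mechanism $(\psi,p)$ is *dominant-strategy incentive compatible* (DSIC) if, for every choice of the fixed data and all types $t=(r,w)$ and $t'$,
$$p(t)-p(t')\le w\,v(\psi(t);r)-w\,v(\psi(t');r).\tag{DSIC}$$
In this case $p$ *implements* $\psi$, and $\psi$ is *implementable*.

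**Definition 3.3.** The mechanism is *individually rational* (IR) if $p(t)\le w\,v(\psi(t);r)$ for every choice of the fixed data and every type $t=(r,w)$.

## 4 Incentives in the RLHF Game

We first treat arbitrary training rules and then specialize to SW-Max rules. Both normalizations are covered unless one is named.

### 4.1 Payment Equivalence

**Definition 4.1 (Payment Equivalence).** An implementable rule $\psi$ satisfies *payment equivalence* if, whenever $p$ and $p'$ both implement it, the difference $p_i-p'_i$ does not depend on group $i$'s report, for every $i$.

Theorem 4.9 of [1] establishes this property under two hypotheses. The first is that the trained distribution is uniformly continuous in $\sum_j w_jr_j$. The second is that, for each choice of the fixed data, there is a reward model at which the outcome does not depend on the reported size. Under maximum normalization, that reward model is required to be constant. Both hypotheses can be dropped.

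**Theorem 4.2.** *In the RLHF Game, every implementable training rule satisfies payment equivalence.*

The intuition is as follows. Shift $p$ and $p'$ so that each has lowest price zero, and suppose that $p$ charges some type more than $p'$ does. This remains true after $p$ is discounted by a factor $s$ close to one.

Now dilute that type by the same factor $s$, and let $\Delta$ be the value it would lose by reporting the diluted type. Truthfulness forces $p$ to fall by at most $\Delta$ and $p'$ to fall by at least $s\Delta$. Hence the gap between $sp$ and $p'$ never narrows, however often we dilute. But both payments tend to zero, which is a contradiction.

### 4.2 Affine Maximizer Payment

Let $f$ be convex on $\mathbb R_+$ with $f(1)=0$, and write $D_f(q\|\pi)=\sum_x\pi(x)f(q(x)/\pi(x))$. Jensen's inequality gives $D_f\ge0$.

**Definition 4.3 (SW-Max Training Rules [1]).** An SW-Max rule outputs a maximizer of
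$$\mathrm{ASW}(\theta)=\sum_{j=1}^n w_j\,v(\theta;r_j)-D_f(\mathrm{LLM}_\theta\,\|\,\mathrm{LLM}_{\theta_{\rm init}}).$$

Let $\mathrm{ASW}_{-i}$ be this objective without the summand $j=i$. The affine maximizer payment [1, 16, 17] is
$$p^{AFF}(t)=\max_\theta \mathrm{ASW}_{-i}(\theta)-\mathrm{ASW}_{-i}(\psi(t)).$$

**Corollary 4.4.** *Let $\psi$ be any SW-Max rule. The payment rules that implement $\psi$ are exactly those of the form $p_i=p_i^{AFF}+g_i$, where $g_i$ does not depend on group $i$'s report. For such a rule:*

1. *If $p$ is non-negative, then $p_i\ge p_i^{AFF}$ on every input.*
2. *If $(\psi,p)$ is IR and $n\ge2$, then for every $i$ and $\epsilon>0$ there are reports of the other groups and an initial model at which $p_i\le p_i^{AFF}+\epsilon$ for all reports of group $i$.*

Nothing has to be checked about the divergence or about tie-breaking. In particular, the corollary covers total variation and unregularized training. The condition $n\ge2$ is implicit in [1], whose proof also uses an opposing group.

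### 4.3 Necessity of Payment Rule

In this subsection $\psi$ is an SW-Max rule and $p\equiv0$. As in Section 4.1 of [1], we assume that the fine-tuned distribution always has full support. A group with a constant reward model is indifferent among all reports, so we consider a group of type $(r,w)$ with $r$ non-constant.

**Theorem 4.5** ([1, Theorem 4.2]). *Let $f$ be differentiable on $(0,\infty)$. If $\min_x r(x)>0$, then some report $(r^+,w)$ is strictly better than the truth, whatever the other groups report.*

The profitable report is an exaggeration, chosen so that its dilution is the true type. Differentiability is used in the proof in [1] as well, and it cannot simply be omitted. For $f(x)=\lambda|x-1|$ with $\lambda>n\bar w$, the output distribution is always the initial one.

When $\min_x r(x)=0$, this exaggeration is unavailable. Let $q$ be the distribution trained on the group's true report and let $\pi=\mathrm{LLM}_{\theta_{\rm init}}$. For $f$ strongly convex and $C^2$, put
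$$h(x)=\frac{\pi(x)}{f''(q(x)/\pi(x))},\qquad \tau(z)=\sum_x h(x)\,\bigl(r(z)-r(x)\bigr).$$

**Theorem 4.6** ([1, Theorem B.2], the detailed form of Theorem 4.3 there). *Let $f$ be strongly convex and $C^2$, and let $0<r(x_1)<1$. Truthful reporting is not optimal in each of the following cases:*

1. *Maximum normalization, with $\tau(x_1)\ne0$.*
2. *Summation normalization, with $\tau(x_1)<0$.*
3. *Summation normalization, with $\tau(x_1)>0$ and some $x_2$ such that $r(x_1)\ge r(x_2)>0$ and $h(x_1)>h(x_2)$.*

The three cases have a single explanation: the gradient of the group's value with respect to its reported reward model is a positive multiple of $h\tau$.

## 5 Conclusion and Future Work

Payment equivalence in the RLHF Game comes from the domain of reward models, whatever the training rule. The proof uses only two facts: each type's values are bounded, and its preferences can be weakened proportionally. Two questions remain for further study. One is how far apart two payment rules can be when both are only approximately DSIC. The other, raised in [1], is to find a convenient test for the implementability of training rules other than SW-Max.

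## Limitation

The proof needs the domain to be closed under dilution, as both domains of [1] are. It does not apply when rewards are restricted to a finite grid.

## A Further Related Work

We compare the proof in Appendix B with the other routes to payment equivalence that we know.

**Shortest Paths.** Sun et al. [1] define a shortest-path distance between types and use the criterion of Heydenreich et al. [10], together with cycle monotonicity. They then estimate the length of a three-part path by an $\epsilon$–$\delta$ argument. Applying the result to an SW-Max rule takes a tie-breaking argument and a continuity proof for the divergence in question. None of these steps occurs in our proof.

**Envelope Arguments.** The standard route [7, 8, 11] shows that the truthful utility is absolutely continuous along a path, identifies its derivative almost everywhere, and integrates. Apt and Heering [12] avoid integration, but for general rules they invoke the Goldowski–Tonelli theorem. The only limit in our proof is $s^k\to0$.

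**Uniform Subdivision.** The shortest alternative we know is the folklore Riemann-sum argument. Along a ray, let $a(s)$ be the one-dimensional allocation and let $G(s)$ be the difference of two truthful payments. Then
$$|G(s)-G(s')|\le(s-s')\bigl(a(s)-a(s')\bigr),$$
which is inequality (9) of [12]. One sums these errors over a uniform grid and lets the mesh tend to zero. In the RLHF Game, one must also match the endpoints of rays with different group sizes.

Our proof starts from the same incentive constraints but weights them so that the allocation cancels exactly. It therefore has no error terms to sum, no grid to refine, and no endpoints to match. The saving over this folklore argument is smaller than the saving over the two routes above.

## B Omitted Proofs in Section 4.1

**Theorem 4.2.** *In the RLHF Game, every implementable training rule satisfies payment equivalence.*

*Proof.* For a type $t=(r,w)$ and $s\in(0,1)$, define the *spread* and the *dilution*
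$$\sigma(t)=w\,(\max r-\min r),\qquad St=\bigl(s\,r+(1-s)\,r^*,\ w\bigr).$$
Since $r^*$ is constant, $St$ is a type under either normalization. Its spread, and its difference in value between any two models, are $s$ times those of $t$.

Let $p$ and $p'$ implement $\psi$. By (DSIC), $p(t)-p(t')\le\sigma(t)$ for all $t,t'$. So $p$ is bounded below, and after subtracting the constant $\inf_{t'}p(t')$ we have $0\le p\le\sigma$. Normalize $p'$ in the same way. By symmetry, it suffices to show that $p\le p'$.

Suppose that $p(t_0)>p'(t_0)$, and choose $s\in(0,1)$ with $s\,p(t_0)>p'(t_0)$. For any $t=(r,w)$, put $\Delta=w\,v(\psi(t);r)-w\,v(\psi(St);r)$. Applying (DSIC) to $p$ at true type $t$, and to $p'$ at true type $St$, gives
$$p(t)-p(St)\le\Delta,\qquad p'(St)-p'(t)\le-s\Delta .$$
Adding $s$ times the first inequality to the second gives $(sp-p')(t)\le(sp-p')(St)$. Hence, for every $k$,
$$0<(sp-p')(t_0)\le(sp-p')(S^kt_0)\le\sigma(S^kt_0)=s^k\sigma(t_0).$$
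This is impossible for large $k$. ∎

## C Omitted Proofs in Section 4.2

*Proof of Corollary 4.4.* Under $p^{AFF}$, the utility of group $i$ is $\mathrm{ASW}(\theta)-\max\mathrm{ASW}_{-i}$, where $\theta$ is the trained model and $\mathrm{ASW}$ is evaluated with the group's true type. A truthful report maximizes this expression, so $p^{AFF}$ implements $\psi$. This is the usual argument of Groves [16]. Adding $g_i$ preserves (DSIC), and by Theorem 4.2 there are no other implementing rules.

(1) If group $i$ reports $r^*$, the trained model maximizes $\mathrm{ASW}_{-i}$, so $p_i^{AFF}=0$. Non-negativity of $p$ at this report gives $g_i\ge0$.

(2) Fix $w\in\mathcal W$ and two distinct responses $x,y$, and put $m=(n-1)w\ge w$. Let every other group report $(e_y,w)$, and take an initial model of full support with $\mathrm{LLM}_{\theta_{\rm init}}(y)\ge1-\epsilon/m$. If group $i$ has type $(e_x,w)$, then for every $\theta$,
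$$\mathrm{ASW}(\theta)\le w\,\mathrm{LLM}_\theta(x)+m\,\mathrm{LLM}_\theta(y)\le m,$$
while $\max\mathrm{ASW}_{-i}\ge\mathrm{ASW}_{-i}(\theta_{\rm init})\ge m-\epsilon$. This type therefore has utility at most $\epsilon-g_i$ under $p$, and IR gives $g_i\le\epsilon$. ∎

## D Omitted Proofs in Section 4.3

*Proof of Theorem 4.5.* Since $\min r>0$, we can choose $s\in(0,1)$ so close to $1$ that
$$r^+=\frac{r-(1-s)\,r^*}{s}$$
is non-negative. Then $r^+\in\mathcal R$, and $(r,w)$ is the dilution of $(r^+,w)$. This choice does not depend on the other groups.

Let $\theta=\psi(r,w)$ and $\theta^+=\psi(r^+,w)$, and put $\Delta=w\,v(\theta^+;r^+)-w\,v(\theta;r^+)$. The group's true gain from reporting $r^+$ is $s\Delta$. The optimality of $\theta$ and $\theta^+$ for their respective objectives gives
$$s\Delta\le\mathrm{ASW}_{-i}(\theta)-\mathrm{ASW}_{-i}(\theta^+)\le\Delta,$$
so $\Delta\ge0$.

If $\Delta=0$, the middle term vanishes, and $\mathrm{LLM}_\theta$ maximizes both objectives. It lies in the relative interior of the simplex, so the gradient of each objective there is a constant vector. The difference of the two gradients is $w(r^+-r)=w\frac{1-s}{s}(r-r^*)$, which is not constant. Hence $\Delta>0$. ∎

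*Proof of Theorem 4.6.* Let the group report $(r+\epsilon d,w)$ for some $d:T^*\to\mathbb R$. By strict concavity, a positive vector $q_\epsilon$ is the trained distribution if, for some $\mu_\epsilon$,
$$\sum_jw_jr_j(x)+\epsilon w\,d(x)-f'\!\left(\frac{q_\epsilon(x)}{\pi(x)}\right)=\mu_\epsilon\quad(x\in T^*),\qquad\sum_xq_\epsilon(x)=1.$$
At $\epsilon=0$ these equations hold with $q_0=q$, because $q$ has full support. Their linearization there is
$$\dot q(x)=h(x)\bigl(w\,d(x)-\dot\mu\bigr),\qquad\sum_x\dot q(x)=0.$$
Since $h>0$, this linear system is nonsingular in $(\dot q,\dot\mu)$. By the implicit function theorem, a positive solution $q_\epsilon$ exists for small $\epsilon$ and has derivative $\dot q$ at $0$.

Put $H=\sum_xh(x)$. The function $\tau-Hr$ is constant, and $\sum_xh(x)\tau(x)=0$. Therefore
$$\sum_xr(x)\dot q(x)=\frac1H\sum_x\tau(x)\dot q(x)=\frac wH\sum_xh(x)\tau(x)d(x).$$
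It remains to choose $d$ so that the last sum is positive and $r+\epsilon d\in\mathcal R$ for small $\epsilon>0$.

1. Take $d=\operatorname{sign}(\tau(x_1))\,e_{x_1}$. This is feasible because $0<r(x_1)<1$.
2. Take $d=e_y-e_{x_1}$, where $y$ maximizes $r$. This is feasible because $r(x_1)>0$. The sum is positive because $\tau(y)\ge0>\tau(x_1)$.
3. Take $d=e_{x_1}-e_{x_2}$. This is feasible because $r(x_2)>0$. The sum is positive because $h(x_1)\tau(x_1)>h(x_2)\tau(x_1)\ge h(x_2)\tau(x_2)$. ∎
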